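# A Short Proof for the Robust Bayesian Truth Serum

Claude

*Autonomous unpublished manuscript*

## Abstract

The Robust Bayesian Truth Serum (RBTS) of Witkowski and Parkes pays agents for binary signals that the center cannot verify. Their main theorem says that truthful reporting is a strict Bayes-Nash equilibrium for every $n \geq 3$, provided that signals are conditionally independent and the agents share an admissible prior. The original proof orders the agents' first- and second-order posteriors and then locates a "shadow" report among them. We prove the same theorem without comparing any posteriors. An agent who lies about one of two possible signals makes a constant report, and a single computation shows that a constant report falls short of the truthful one by a weighted mean square. The computation also gives the exact expected cost of a lie.

## Introduction

A platform that collects ratings, labels or opinions can rarely check them. Peer prediction mechanisms therefore score each report against the reports of other participants. The method of Miller, Resnick, and Zeckhauser (2005) needs the center to know the agents' common prior. The Bayesian Truth Serum of Prelec (2004) does not, but it needs a large population. For binary signals, RBTS (Witkowski and Parkes 2012a; 2012b) avoids both requirements: three agents suffice, whatever their admissible prior.

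The proof of this result, Theorem 9 of the technical report (2012a), rests on four lemmas. Lemma 5 orders the signal posteriors by stochastic dominance, and Lemma 6 extends the order to posteriors given two signals. Lemmas 7 and 8 turn the order into incentives by comparing distances under the quadratic scoring rule. A case distinction on a peer's signal completes the argument.

In this paper, we replace all of these steps with one chain of three equalities. The idea is to evaluate a lie *before* the agent sees her signal. With only two signals, the plan "lie on signal $s$, and otherwise tell the truth" is the plan "always report $1-s$." Its expected loss is an expectation under the prior, and completing a square shows that this loss is positive. Both possible lies are handled at once. The proof is self-contained, and it uses no ordering of types, no second-order posteriors and no case distinction.

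## Related Work

The mechanism, its shadowing construction and the theorem are due to Witkowski and Parkes. Their conference paper (2012b) follows the same route as the technical report.

That route can be shortened with two standard facts, neither of which we claim as new. First, the difference of two quadratic scores is affine in the outcome, which can replace the comparison of distances. Second, the covariance of two conditionally i.i.d. signals is the variance of their conditional mean, which can replace stochastic dominance. The resulting positive correlation also underlies the Bayesian markets of Baillon (2017). With these substitutions, one still orders the first-order posteriors, checks that updating on a peer's signal preserves the hypotheses, orders the second-order posteriors, and determines the sign of the incentive for each pair of signals. Our proof uses the same elementary algebra but needs none of these intermediate statements.

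The closest idea comes from Dasgupta and Ghosh (2013). Their multi-task mechanism subtracts chance agreement, so that constant reports earn zero in expectation and truthful reports earn a multiple of a covariance. We read the RBTS information score in this way, with a peer's prediction supplying the term to subtract. Frongillo, Kash, and Monroe (2025) also connect the two mechanisms, showing that their threshold equilibria match in a Gaussian model with real-valued signals. Kong and Schoenebeck (2019) interpret the expected information score of Prelec's mechanism as a conditional mutual information. The mean square below plays a similar role for RBTS.

Radanovic and Faltings (2013) give a robust truth serum for non-binary signals. It has a different information score, so its analysis does not establish the theorem considered here.

## The Setting

The model is that of Witkowski and Parkes (2012a). A group of $n \geq 3$ risk-neutral agents shares a prior over a *type* $T \in \{1,\dots,m\}$, where $m \geq 2$. Agent $i$ privately observes a *signal* $S_i \in \{0,1\}$. Given $T=t$, the signals are independent, and each equals 1 with probability $\theta_t$. We write $\theta$ for the random variable $\theta_T$.

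**Definition 1.** *The prior is* admissible *if all types have positive probability and $\theta_1,\dots,\theta_m$ are distinct numbers in $(0,1)$.*

Under an admissible prior, every combination of a type and a signal profile has positive probability. The *signal posterior* of an agent who observes $s$ is

$$p_s = \Pr(S_k = 1 \mid S_i = s) = E[\theta \mid S_i = s], \tag{1}$$

which is the same for every pair of distinct agents $i$ and $k$. The second equality holds because $E[S_k \mid T, S_i] = \theta$.

## Robust Bayesian Truth Serum

### The Quadratic Scoring Rule

A forecast $y \in [0,1]$ of an outcome $\omega \in \{0,1\}$ receives the score

$$R_q(y,\omega) = 1-(y-\omega)^2 .$$

### The RBTS Mechanism

Agent $i$ submits an **information report** $x_i \in \{0,1\}$ and a **prediction report** $y_i \in [0,1]$. Her peers are $j=i+1$ and $k=i+2$, with indices modulo $n$. With $\delta = \frac12\min(y_j,1-y_j)$, she is paid

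$$u_i = \underbrace{R_q\big(y_j + (2x_i-1)\delta,\; x_k\big)}_{\text{information score}} + \underbrace{R_q(y_i,x_k)}_{\text{prediction score}}. \tag{2}$$

**Definition 2.** *An agent is* truthful *if she reports $(s,p_s)$ on observing $s$. RBTS is* strictly Bayes-Nash incentive compatible *if, for each agent and each signal $s$, this pair uniquely maximizes her expected payment given $s$ when all other agents are truthful.*

With the other agents truthful, let $L_s$ be the *cost of lying about $s$*. This is agent $i$'s expected information score from reporting $s$ minus that from reporting $1-s$, both given $S_i=s$.

**Example 1.** The technical report uses the prior $\theta_1=0.1$, $\theta_2=0.8$ and $\Pr(T=2)=0.7$, so that $\Pr(S_i=1)=0.59$. Direct calculation gives $L_1 \approx 0.0631$ and $L_0 \approx 0.0907$. Weighted by the probabilities of their signals, the two lies cost the same: $0.59\,L_1 = 0.41\,L_0 \approx 0.0372$. The proof below identifies this common value.

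## Incentive Compatibility

**Theorem 1** (Witkowski and Parkes 2012a, Theorem 9)**.** *For every $n\geq 3$ and every admissible prior, RBTS is strictly Bayes-Nash incentive compatible.*

*Proof.* Fix an agent $i$ and a signal $s$, and let the other agents be truthful. Since $n \geq 3$, agents $i$, $j$ and $k$ are distinct. Thus $x_k=S_k$ and, by Equation 1, $y_j=E[\theta\mid S_j]$. Each of agent $i$'s reports enters only one term of Equation 2, so the two can be optimized separately.

Given $S_i=s$, her expected prediction score is $1-p_s(1-p_s)-(y_i-p_s)^2$, which is uniquely maximized at $y_i=p_s$. It remains to show that $L_s>0$.

Raising $x_i$ from 0 to 1 changes her information score by

$$(y_j-\delta-S_k)^2-(y_j+\delta-S_k)^2 = 4\delta\,(S_k-y_j).$$

If she lies on signal $s$ and only on that signal, she reports the constant $c=1-s$ in place of $S_i$. Her expected loss from this plan is

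$$
\begin{aligned}
\Pr(S_i=s)\,L_s &= 4\,E\big[\delta\,(S_i-c)(S_k-y_j)\big]\\
&= 4\,E\big[\delta\,(\theta-c)(\theta-y_j)\big]\\
&= 4\,E\big[\delta\,(\theta-y_j)^2\big].
\end{aligned}
\tag{3}
$$

For the second equality, condition on $T$ and $S_j$. This fixes $\delta$ and $y_j$, and leaves $S_i$ and $S_k$ independent with mean $\theta$. For the third, the two sides differ by $4E[\delta(y_j-c)(\theta-y_j)]$. This is zero because $\delta(y_j-c)$ is a function of $S_j$ and $E[\theta-y_j\mid S_j]=0$.

The last line of Equation 3 is positive by admissibility. Indeed, $0<y_j<1$, so $\delta>0$. Moreover, on the event $S_j=1$ the report $y_j$ is a single number, while $\theta$ takes $m\geq2$ different values with positive probability. Hence $L_s>0$. □

## Other Properties & Discussion

**The cost of a lie.** Equation 3 says that the incentive to report a signal truthfully is a weighted mean squared error of agent $j$'s prediction, viewed as an estimate of $\theta$. In Example 1, the contributions of $S_j=1$ and $S_j=0$ give $4\,(0.1178\cdot 0.01395+0.1695\cdot0.04518)\approx 0.0372$, in agreement with the direct calculation.

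**The step size.** The proof needs only that $\delta$ is determined by $y_j$ and is positive when $0<y_j<1$. It therefore applies equally to the larger step $\delta=\min(y_j,1-y_j)$.

**Second-order posteriors.** The original proof shows along the way that agent $i$ would report her signal truthfully even if she knew $S_j$. This fact is not lost. The last two equalities of Equation 3 hold with any function of $S_j$ in place of $\delta$. For an admissible prior, taking the indicator of $S_j=r$ gives

$$(2s-1)\,\big(\Pr(S_k=1\mid S_i=s,\,S_j=r)-p_r\big)>0 \qquad \text{for all } r,s\in\{0,1\}.$$

This is the ordering of posteriors in Lemma 6 of the technical report, now obtained as a by-product.

**General priors.** Admissibility served only to make both signals possible and the mean square positive. The same computation therefore determines exactly which conditionally i.i.d. priors give strict incentives.

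**Proposition 2.** *Let $n \geq 3$, and let $\theta$ have any distribution on $[0,1]$ with $0<E[\theta]<1$. Given $\theta$, let the binary signals be independent with mean $\theta$. Then truthful reporting is a Bayes-Nash equilibrium of RBTS. It is strict if and only if $\theta$ is not almost surely constant and $\Pr(0<\theta<1)>0$.*

*Proof.* Both signals have positive probability, so the argument for the prediction report and Equation 3 apply with $T=\theta$. Thus $L_0$ and $L_1$ are nonnegative, and either both are zero or both are positive.

If $\theta$ is almost surely constant, or almost surely in $\{0,1\}$, then $y_j=\theta$ almost surely and both costs are zero.

Conversely, suppose that $\Pr(0<\theta<1)>0$ and that the costs are zero. Every pair of signals then has positive probability, so $0<y_j<1$ and $\delta>0$. Equation 3 gives $\theta=y_j$ almost surely, and hence

$$0=E\big[(\theta-y_j)^2\big]=E\big[\theta\,(\theta-p_1)^2+(1-\theta)(\theta-p_0)^2\big].$$

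Almost surely on the event $0<\theta<1$, this forces $p_1=\theta=p_0$. That event has positive probability, so $p_0=p_1$. Therefore $y_j$ is constant, and $\theta$ is almost surely constant. □

## Conclusion

For admissible priors and $n\geq3$, the strict incentive compatibility of RBTS follows from writing the expected loss of a constant signal report as a weighted mean square. The reduction to constant reports depends on the signals being binary. With three or more signals, an agent can lie about one of them and still make an informative report, so beating the constant reports would no longer suffice.

## References

Baillon, A. 2017. Bayesian Markets to Elicit Private Information. *Proceedings of the National Academy of Sciences* 114(30):7958–7962.

Dasgupta, A., and Ghosh, A. 2013. Crowdsourced Judgement Elicitation with Endogenous Proficiency. In *Proceedings of the 22nd International World Wide Web Conference (WWW'13)*.

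Frongillo, R.; Kash, I.; and Monroe, M. 2025. Peer Prediction with More Signals than Reports. arXiv:2503.16280.

Kong, Y., and Schoenebeck, G. 2019. An Information Theoretic Framework for Designing Information Elicitation Mechanisms That Reward Truth-telling. *ACM Transactions on Economics and Computation* 7(1). arXiv:1605.01021.

Miller, N.; Resnick, P.; and Zeckhauser, R. 2005. Eliciting Informative Feedback: The Peer-Prediction Method. *Management Science* 51(9):1359–1373.

Prelec, D. 2004. A Bayesian Truth Serum for Subjective Data. *Science* 306(5695):462–466.

Radanovic, G., and Faltings, B. 2013. A Robust Bayesian Truth Serum for Non-Binary Signals. In *Proceedings of the 27th AAAI Conference on Artificial Intelligence (AAAI'13)*.

Witkowski, J., and Parkes, D. C. 2012a. A Robust Bayesian Truth Serum for Small Populations. Technical Report 267, Department of Computer Science, Albert-Ludwigs-Universität Freiburg.

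Witkowski, J., and Parkes, D. C. 2012b. A Robust Bayesian Truth Serum for Small Populations. In *Proceedings of the 26th AAAI Conference on Artificial Intelligence (AAAI'12)*.
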